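# Uniform Decidability in Linear Causal Models Whose Noise Has Atoms

Claude

*Autonomous unpublished manuscript*

In a linear, non-Gaussian acyclic model (LiNGAM) without confounders, the joint distribution determines the causal graph [Shimizu et al., 2006]. For models with densities and bounded coefficients, Genin and Mayo-Wilson [2020] prove that edge orientation is moreover *statistically decidable*: a consistent method that may suspend judgment can keep its chance of error small at all sample sizes. They use arbitrarily weak edges to rule out uniform consistency. They also give a discrete example, with noise on twenty values, and suspect that no algorithm handles it reliably from fifty observations.

We determine how far their guarantee can be strengthened by assumptions on the sizes of the *atoms* of the noise. Suppose that the largest atom of each of the $d$ noise terms has mass between $1/m$ and $1-\eta$. The atoms may lie anywhere, the rest of each distribution is arbitrary, and edges may be arbitrarily weak or strong. Our main result is that, for $\alpha\le 1/10$ and up to constants depending only on $\eta$,
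$$md+m^2\log(d/\alpha)$$
exact, independent observations are necessary and sufficient to recover the graph with probability $1-\alpha$. Among assumptions that concern only the masses of atoms, uniform consistency is possible exactly when the largest atom is bounded away from zero and one.

We also show that exact observations are dispensable. One decision procedure, with open decision regions, controls error over *all* unconfounded LiNGAMs. Without knowing $m$ or $\eta$, it attains the sample size above up to a factor of $\log m$ in the first term. The measurement precision it needs is finite, though it cannot be named in advance. We make no claim of computational efficiency.

Subsequent work on decidability treats confounders [Genin, 2021, Genin and Mayo-Wilson, 2024] and finite-precision tests without densities [Boeken et al., 2026]. The sufficient condition for uniform consistency given by Boeken et al. requires metrically separated hypotheses, whereas ours have intersecting weak closures. Finite-sample guarantees such as those of Oh et al. [2025] and Madaleno et al. [2026] depend on signal strength and on tail or moment conditions.

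The closest precedents exploit special sources. Spielman et al. [2012] recover a mixing matrix exactly from identically distributed sparse sources, Misiakos et al. [2023] use sparse noise to learn causal graphs, and Behr and Munk [2017] separate sources on a known finite alphabet. Peters et al. [2011] study identifiability under discrete additive noise. To our knowledge, neither a uniform guarantee from the size of the largest atom alone nor the matching lower bound was previously available.

## 1 Background: Linear Causal Models and Atoms

A *linear causal model* $M$ on $d\ge2$ variables is a system $\mathbf X=B\mathbf X+\mathbf e$ with independent noise terms $e_i$, where $B$ is strictly lower triangular in some ordering of the variables. We write $P_M$ for the law of $\mathbf X$. The graph $G(M)$ contains $i\to j$ when $B_{ji}\neq0$. The model belongs to $\mathrm{LNG}_d$ if no noise term is Gaussian or constant.

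The *noise forms* of $M$ are the linear forms $\ell_i(x)=((I-B)x)_i$. Every linear form $u$ on $\mathbb R^d$ is a unique combination of them, and those with nonzero coefficients are the *terms* of $u$.

For a random variable $Y$ with an independent copy $Y'$, put
$$q(Y)=\max_t\Pr(Y=t),\qquad \kappa(Y)=\Pr(Y=Y'),\qquad \sigma(Y)=q(Y)+\kappa(Y).$$
Then $q\le\sigma\le2q$. All three quantities are invariant under nonzero scaling. None increases when an independent variable is added (for $\kappa$, because $\Pr(Y-Y'=t)\le\kappa(Y)$ by Cauchy–Schwarz). We apply them to a form by evaluating it at $\mathbf X$.

For an integer $m\ge2$ and $0<\eta\le1/2$, define
$$\mathcal A(d,m,\eta)=\{M:\ 1/m\le q(e_i)\le1-\eta\text{ for all }i\}\subset\mathrm{LNG}_d .$$
Throughout, $c$ and $C$ are positive constants that depend only on $\eta$ and may change from line to line. Total variation distance is written TV. We use three known results.

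**Theorem 1.1** (Darmois [1953], Skitovich [1953]). *If two linear combinations of finitely many independent variables are independent, each variable with a nonzero coefficient in both is Gaussian or constant.*

**Lemma 1.1** (Genin and Mayo-Wilson [2020, Lemma 2.1]). *Let $B,B'$ be matrices of linear causal models. If no column of $(I-B')(I-B)^{-1}$ has two nonzero entries, then $B=B'$.*

**Theorem 1.2** (Kesten [1969], with interval lengths tending to zero). *There is an absolute constant $C_0$ such that, for independent nonconstant $Y_1,\dots,Y_k$,*
$$q\Big(\sum_iY_i\Big)\le \frac{C_0\max_iq(Y_i)}{\sqrt{\sum_i(1-q(Y_i))}} .$$

## 2 Identifiability from Approximate Fit

When the noise has atoms, two models that *approximately* fit the same measure have *exactly* the same coefficients. To state this, let $M$ have law $P$, and let $\mu$ be a probability measure on $\mathbb R^d$. Intervals may be open, closed, half-open, unbounded or single points. Consider the following conditions.

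**(W$_\tau$)** If the forms $u,v$ have at most $s\ge 1$ terms between them, and $E=\{u\in J_1,v\in J_2\}$ for intervals $J_1,J_2$, then $|\mu(E)-P(E)|\le\tau\sqrt s$.

**(S$_\tau$)** If $E=\{u\in J\}$ for any form $u$ and interval $J$, then $|\sqrt{\mu(E)}-\sqrt{P(E)}|\le\sqrt\tau$.

A third condition serves only to remove a factor of $\log m$. Let $\lambda^*$ be the least power of two that is at least $d^{1/4}$, and let $\Lambda=\{1,2,4,\dots,\lambda^*\}$. Let $U_{\lambda^*}(M)$ contain all forms. For the other $\lambda\in\Lambda$, let $U_\lambda(M)$ contain the forms $w+v$ in which $w$ has at most $\sqrt d$ terms and $q(v)\ge1/(\lambda\sqrt d)$.

**(H$_{\varepsilon,m}$)** For all $\lambda\in\Lambda$, $u\in U_\lambda(M)$ and $t\in\mathbb R$,
$$\mu(u=t)\le P(u=t)+\varepsilon\max\{1/m,\ \lambda^{1/3}P(u=t)\}.$$

**Theorem 2.1.** *For every $\eta$ there is $\varepsilon\in(0,1)$ with the following property. Let $M\in\mathcal A(d,m,\eta)$, let $M'$ be a linear causal model with $q(e'_i)\le1-\eta$ for all $i$, and put $\tau=\varepsilon/m$. Suppose that some $\mu$ satisfies* (W$_\tau$) *for both models. Suppose also that it satisfies* (S$_\tau$) *for both, or* (H$_{\varepsilon,m}$) *for both. Then $B=B'$.*

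The proof rests on two lemmas. The first says that mixing two noise terms lowers the larger of their scores $\sigma$ by a fixed factor. This fails for $q$ alone, as two fair coins show. It is analogous to the growth of entropy under addition in torsion-free groups [Tao, 2010].

**Lemma 2.1.** *If $Y,Z$ are independent and $q(Y),q(Z)\le1-\eta$, then*
$$\sigma(Y+Z)\le(1-\eta/8)\max\{\sigma(Y),\sigma(Z)\}.$$

*Proof.* Let $\bar q$ and $\bar\kappa$ be the averages of $q$ and $\kappa$ over the two variables. Cauchy–Schwarz gives $q(Y+Z)\le\sqrt{\kappa(Y)\kappa(Z)}\le\bar\kappa$.

Using independent copies, put $D_1=Y-Y'$ and $D_2=Z'-Z$, so that $\kappa(Y+Z)=\Pr(D_1=D_2)$. Let $p(y)=\Pr(Y=y)$. For $t>0$,
$$\Pr(D_1=t)=\sum_yp(y)p(y+t)\le q(Y)\sum_y\min\{p(y),p(y+t)\}\le q(Y)\big(1-\mathrm{TV}(Y,Y+t)\big).$$
Now $\mathrm{TV}(Y,Y+t)\ge\mathrm{TV}(D_1,D_1+t)$, which is at least each of $\Pr(0\le D_1<t)$ and $\Pr(0<D_1\le t)$. By symmetry, their average is $\frac12\Pr(|D_1|<t)+\frac14\Pr(|D_1|=t)$. Also $\Pr(D_1=0)\le q(Y)$. Conditioning on $D_2$ therefore gives
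$$\kappa(Y+Z)\le q(Y)(1-a/2),\qquad a=\Pr(|D_1|<|D_2|)+\tfrac12\Pr(|D_1|=|D_2|>0).$$
Exchanging the variables gives $\kappa(Y+Z)\le q(Z)(1-b/2)$, where $a+b=1-\kappa(Y)\kappa(Z)\ge\eta$. The geometric mean of these two bounds is at most $(1-\eta/4)\bar q$. Since $\bar\kappa\le\bar q$, we obtain $\sigma(Y+Z)\le(1-\eta/8)(\bar q+\bar\kappa)$. □

The second lemma says that if adding $Z$ leaves a large atom, then the sum is detectably dependent on $Z$, however small the values of $Z$ may be.

**Lemma 2.2.** *Let $Y,Z$ be independent with $q(Z)\le1-\eta$. Let $\Delta$ be the supremum, over intervals $J_1,J_2$, of $|\mathrm{Cov}(1_{Y+Z\in J_1},1_{Z\in J_2})|$. Then for $0<\beta<\eta/2$,*
$$q(Y+Z)\le2\beta\,q(Y)+2\beta^{-2}q(Z)\,\Delta .$$

*Proof.* Choose $a,b$ with $\Pr(Z<a)\le\beta\le\Pr(Z\le a)$ and $\Pr(Z>b)\le\beta\le\Pr(Z\ge b)$. Since $1-2\beta>q(Z)$, we have $a<b$. Fix $t$ and let $h=\Pr(t-b\le Y\le t-a)$. Splitting on whether $Z\in[a,b]$ gives
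$$\Pr(Y+Z=t)\le2\beta q(Y)+q(Z)h.$$
The function $g(z)=\Pr(Y+z<t)+\frac12\Pr(Y+z=t)$ is nonincreasing, and $g(a)-g(b)\ge h/2$. Hence
$$\mathrm{Cov}(g(Z),1_{Z\le a})=\mathbb E\big[(g(Z)-g(Z'))1_{Z\le a<Z'}\big]\ge\beta^2h/2 .$$
The left side is an average of two covariances occurring in the definition of $\Delta$. So $h\le2\Delta/\beta^2$. □

*Proof of Theorem 2.1.* Call a noise form of either model *shared* if it is a multiple of a noise form of the other. If all are shared, Lemma 1.1 gives $B=B'$. Otherwise both models have unshared forms. Score each by $\sigma$ in its own model, and let $u$ attain the largest score $\sigma_*$. Then $\sigma_*\ge1/m$, so $\tau\le\varepsilon\sigma_*$.

The remaining hypotheses are symmetric, so we may assume that $u$ is a noise form of $M$. Primes will mark quantities computed in $M'$. Write
$$u=w+v,$$
where $w$ combines unshared noise forms of $M'$ and $v$ combines shared ones. Then $w\ne0$, and $q'(u)\le q'(w)\le\sigma_*$.

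In $M'$ the forms $w,v$ are independent. Let $\Delta$ be the quantity of Lemma 2.2 for $Y=w$ and $Z=v$. In $M$ the forms $u,v$ are independent, so the corresponding covariances vanish. Applying (W$_\tau$) to the three probabilities in each covariance gives
$$\Delta\le6\varepsilon\sigma_*\sqrt s\quad\text{if $u,v$ have at most $s$ terms between them in each model.}\tag{1}$$

*Step 1.* We claim that, for every $t$,
$$P(u=t)\le P'(u=t)+C\sqrt\varepsilon\,\sigma_*.\tag{2}$$
Under (S$_\tau$), this follows by squaring $\sqrt{P(u=t)}\le\sqrt{P'(u=t)}+2\sqrt\tau$.

Under (H$_{\varepsilon,m}$), note first that $P(u=t)\le\mu(u=t)+\tau$, because $u$ has one term in $M$. It therefore suffices to find $\lambda\in\Lambda$ with $u\in U_\lambda(M')$ and $q'(u)\le C\sigma_*\lambda^{-1/3}$.

If $w$ has more than $\sqrt d$ terms, Theorem 1.2 gives $q'(u)\le C\sigma_*d^{-1/4}$, and $\lambda^*$ works. Otherwise, take the least $\lambda\in\Lambda$ with $q'(v)\ge1/(\lambda\sqrt d)$, or $\lambda^*$ if there is none. Then $u\in U_\lambda(M')$. If $\lambda=1$, we are done. If $\lambda>1$, then $v\neq0$ and $q'(v)<2/(\lambda\sqrt d)$. Apply Lemma 2.2 with $\beta=\eta\lambda^{-1/3}/3$, and (1) with $s=d$:
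$$q'(u)\le2\beta\sigma_*+\frac{24\varepsilon\sigma_*}{\beta^2\lambda}\le C\sigma_*\lambda^{-1/3}.$$

*Step 2.* Write (2) as $p(t)\le p'(t)+\delta$. Then $q(u)\le q'(u)+\delta$ and
$$\kappa(u)=\sum p^2\le\sum pp'+\delta\le\kappa'(u)+2\delta.$$
For small $\varepsilon$, it follows that $\sigma'(u)>(1-\eta/8)\sigma_*$. In particular, $q'(u)\ge\sigma_*/3$. If $w$ had two or more terms, Lemma 2.1 applied to two of them would contradict this bound on $\sigma'(u)$. So $w$ has exactly one term. Since $u$ is unshared, $v\ne0$.

*Step 3.* Let $v$ have $s\ge1$ terms. In each model, $u$ and $v$ have $s+1$ terms between them. Theorem 1.2 gives $q'(v)\le C/\sqrt s$. By (1) and Lemma 2.2 with $\beta=\eta/12$,
$$\frac{\sigma_*}3\le q'(u)\le\frac{\sigma_*}{12}+C\varepsilon\sigma_*\sqrt{\frac{s+1}{s}} .$$
This is impossible when $\varepsilon$ is small. □

## 3 Sample Sizes: Two Obstacles to Uniform Consistency

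A *rule* is a Borel map from i.i.d. samples $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$ to sets of directed edges. A *method* supplies a rule for every $n$. For the orientation of a given edge, a method is *uniformly consistent* on a class if its chance of reporting only the true direction tends to one, uniformly over the models in the class that have the edge. It is an *$\alpha$-decision procedure* if that chance tends to one at each such model, and the chance of reporting the false direction never exceeds $\alpha$. Reporting neither direction is suspension of judgment.

From now on $0<\alpha\le1/10$. Let $N(d,m,\eta,\alpha)$ be the least $n$ for which some rule returns $G(M)$ with probability at least $1-\alpha$ for all $M\in\mathcal A(d,m,\eta)$. Two examples bound $N$ from below.

**Example 1:** *A weak edge stays hidden until the atoms have been observed about $d$ times.* Let $k=d-2\ge6$ and $n\le mk/16$. Give every noise term the law $\frac1m\delta_0+(1-\frac1m)\mathcal N(0,1)$. Make $X_3,\dots,X_d$ parentless, and let their coefficients in the equations for $X_1$ and $X_2$ be vectors $a$ and $b$, drawn independently and uniformly from $[-1,1]^k$. Finally, add either $1\to2$ or $2\to1$ with coefficient $\beta\ne0$.

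Let $Z$ be the $n\times k$ matrix of parentless variables, and let $\xi_1,\xi_2\in\mathbb R^n$ hold the values of $e_1,e_2$. Put $Y_1=Za+\xi_1$ and $Y_2=Zb+\xi_2$. The two orientations produce the data
$$(Z,\ Y_1,\ Y_2+\beta Y_1)\qquad\text{and}\qquad(Z,\ Y_1+\beta Y_2,\ Y_2).$$
Let $I_i$ be the set of zero coordinates of $\xi_i$. Let $F$ be the event that, for each $i=1,2$, the rows of $Z$ indexed by $I_i$ are linearly independent. A row lies in a given $j$-dimensional subspace with probability at most $2^{j-k}$, since on that subspace some $j$ coordinates determine the rest. By Markov's inequality applied to $|I_i|$,
$$\Pr(F^c)\le2\Big(\frac{2n}{mk}+2^{-k/2}\Big)\le\frac12 .$$

Condition on $Z,I_1,I_2$. On $F$, the pair $(Y_1,Y_2)$ has a density on $\mathbb R^{2n}$: the random coefficients smooth the coordinates in $I_i$, and Gaussian noise smooths the others. As $\beta\to0$, both shears of this density converge to it in $L^1$. By dominated convergence, the two mixtures are within total variation $0.6$ for small $\beta$. Every rule then fails to orient this one edge with probability at least $0.2$ at some model. Hence
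$$N>m(d-2)/16\qquad\text{for }d\ge8.\tag{3}$$
□

**Example 2:** *A strong edge can be hidden by a wide cause.* Let $U$ have the sine-squared law, familiar from the minimization of Fisher information:
$$p(j)=\frac2{m+1}\sin^2\frac{\pi j}{m+1},\qquad j=1,\dots,m .$$
Then $1/m\le q(U)\le1/2$ and $\sum_j\sqrt{p(j)p(j+1)}=\cos\frac\pi{m+1}$. Let $e$ be an independent fair coin on $\{0,1\}$. The pairs $(U,U+e)$ and $(U-e,U)$ are LiNGAMs with opposite edges, each with coefficient one. Their laws $P,Q$ have Hellinger affinity
$$\rho=\sum\sqrt{PQ}=\tfrac12\Big(1+\cos\frac\pi{m+1}\Big)\ge \exp(-C/m^2).$$
By Cauchy–Schwarz, the Bayes error for distinguishing them under a uniform prior is $b=\frac12\sum\min(P^n,Q^n)\ge\rho^{2n}/4$.

Take $r=\lfloor d/2\rfloor$ independent pairs, oriented independently and uniformly at random, and add an isolated coin if $d$ is odd. No rule orients all the pairs with average probability above $(1-b)^r$. If this is at least $1-\alpha$, then $rb\le2\alpha$, and so $\rho^{2n}\le8\alpha/r$. Since $\alpha\le1/10$,
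$$N\ge c\,m^2\log(d/\alpha).\tag{4}$$
This holds even for integer data and a known skeleton. □

For the upper bounds we need to know that the empirical measure $\mu_x$ fits the truth. Say that $x$ **$\tau$-fits** a linear causal model if $\mu_x$ satisfies (W$_\tau$) and (S$_\tau$) for it, and each $e_i$ is supported in $[\min_k\ell_i(x_k),\max_k\ell_i(x_k)]$. For a large absolute constant $K$, put
$$\tau_n(\alpha)=K\Big(\frac dn\log\big(2+\tfrac nd\big)+\sqrt{\frac{\log(d/\alpha)}n}\Big).$$

**Lemma 3.1.** *Let $x$ be sampled from any linear causal model $M$.*

*(a) With probability at least $1-\alpha/2$, condition* (W$_\tau$) *holds for $\mu_x$ and $M$, with $\tau=K\sqrt{\log(d/\alpha)/n}$.*

*(b) Let $\tau=\tau_n(\alpha)$. With probability at least $1-\alpha$, conditions* (W$_\tau$) *and* (S$_\tau$) *hold for $\mu_x$ and $M$, and $x$ $\tau$-fits some model with the same matrix as $M$.*

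*Proof.* For a class of VC dimension at most $V$ and $\gamma\le1/2$, each of the following holds with probability at least $1-\gamma$, for an absolute constant $K_0$ [Boucheron et al., 2005, Sections 3 and 5.1]:
$$\sup|\mu_x-P|\le K_0\sqrt{\frac{V+\log(1/\gamma)}n},\qquad \sup\big(\sqrt{\mu_x}-\sqrt P\big)^2\le K_0\frac{V\log(2+n/V)+\log(1/\gamma)}n .$$
The events in (W) built from a fixed set of $s$ noise forms have VC dimension $O(s)$. Apply the first bound to each such set with $\gamma=\alpha(2d)^{-s}/2$. A union bound proves (a).

Apply the second bound, with $\gamma=\alpha/2$, to the events in (S) together with the complements of boxes $\bigcap_i\{\ell_i\in J_i\}$. This class has VC dimension $O(d)$. Call the resulting bound $\delta$. The complement of the smallest box containing the sample has probability at most $\delta$.

Now clamp each noise term to its side of that box. This preserves independence, changes probabilities by at most $\delta$, and changes their square roots by at most $\sqrt\delta$. If $\tau\ge1$, both conditions are trivial. Otherwise $\log(1/\alpha)/n\le\sqrt{\log(d/\alpha)/n}$, and (b) follows by taking $K$ large. □

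## 4 Main Result

The two examples account for the entire sample complexity.

**Theorem 4.1.** *For $d,m\ge2$, $0<\eta\le1/2$ and $0<\alpha\le1/10$,*
$$c\big(md+m^2\log(d/\alpha)\big)\le N(d,m,\eta,\alpha)\le C\big(md+m^2\log(d/\alpha)\big).$$

**Theorem 4.2.** *For each $d\ge2$ and $0<\alpha\le1/10$ there is a method with the following properties. The region in which it reports any given edge is open and has a Lebesgue-null boundary. It never reports both $i\to j$ and $j\to i$. Moreover:*

1. *For every $M\in\mathrm{LNG}_d$ and every $n$, it reports an edge outside $G(M)$ with probability at most $\alpha$.*
2. *For every $M\in\mathrm{LNG}_d$, it reports all edges of $G(M)$ with probability tending to one.*
3. *For all $m,\eta$ and $M\in\mathcal A(d,m,\eta)$, it returns exactly $G(M)$ with probability at least $1-\alpha$ whenever $n\ge C\big(md\log m+m^2\log(d/\alpha)\big)$.*

Parts 1 and 2 give decidability without densities or bounded coefficients. The substance of the theorem is that the same method satisfies part 3.

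Open regions can be verified by measurements of finite precision. The precision cannot be fixed beforehand, however. As a coefficient tends to zero, the two orientations have a common weak limit, which excludes a uniformly consistent test of bounded precision [Boeken et al., 2026, Theorem 6].

The *profile* of a law is the nonincreasing list of the masses of its atoms, possibly empty. It determines $q$.

**Corollary 4.1.** *Let $\Pi$ be a nonempty set of profiles of nonconstant laws. Consider all models in $\mathrm{LNG}_d$ whose noise terms have profiles in $\Pi$. On this class, the orientation of a given edge admits a uniformly consistent method if and only if $\inf_\Pi q>0$ and $\sup_\Pi q<1$.*

*Proof of Corollary 4.1.* For sufficiency, use at sample size $n$ the rule of Theorem 4.2 with $\alpha=1/(10n)$.

For necessity, fix $n$. If $\sup_\Pi q=1$, give every noise term an atom at zero of mass $q$ close to one. Under either orientation, the sample is identically zero with probability at least $q^{nd}$.

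If $\inf_\Pi q=0$, choose a profile with $q$ small. Independently for each noise term, place the atoms at independent uniform points of $[0,1]$ and spread any remaining mass uniformly. Averaged over these placements, the noise sample is within total variation $dn^2q$ of an i.i.d. uniform one, since the two can be coupled until an atom is drawn twice. With uniform noise and a single edge, both orientations tend in total variation to the same law as the coefficient tends to zero.

In both cases, the worst-case failure probability at sample size $n$ is at least $1/2$. □

We now prove the two theorems, starting with the second. It requires a limit lemma, which adapts the compactness argument of Genin and Mayo-Wilson [2020].

**Lemma 4.1.** *Suppose that samples $x^k$ $\tau_k$-fit models $M_k$, that $\tau_k\to\tau$, and that $\mu_{x^k}\Rightarrow\mu$. Assume that either $\tau=0$ or all sample points lie in one bounded set. Assume also that $\sqrt{\mu(H)}<1-2\sqrt\tau$ for every affine hyperplane $H$. Then, along a subsequence, the matrices of the $M_k$ converge to the matrix of a linear causal model $M_\infty$ for which $\mu$ satisfies* (W$_\tau$) *and* (S$_\tau$).

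*Proof.* Let $V_k$ be $I-B(M_k)$ with its rows scaled to unit length. The law $\nu_k$ of $V_k\mathbf X$ in $M_k$ is a product measure. These laws are tight, by the support requirement in the bounded case and by (S$_{\tau_k}$) when $\tau=0$. Pass to a subsequence with a common causal order along which $V_k\to V$ and $\nu_k\Rightarrow\nu$. Then $\nu$ is a product measure, and the image measures satisfy $V_k\mu_{x^k}\Rightarrow V\mu$.

In the coordinates $y=V_kx$, the two conditions compare $V_k\mu_{x^k}$ with $\nu_k$ on classes of sets that do not depend on $k$. Each such set is a pointwise limit of continuity sets for both $V\mu$ and $\nu$, obtained by moving the endpoints of its intervals. Hence both conditions hold for the pair $V\mu,\nu$.

Suppose that $a^\top V=0$ with some $a_i\ne0$. Then $\sqrt{\nu(a\cdot y=0)}\ge1-\sqrt\tau$. By independence, $\sqrt{\nu(y_i=t)}\ge1-\sqrt\tau$ for some $t$. The hyperplane $H=\{(Vx)_i=t\}$ then has $\sqrt{\mu(H)}\ge1-2\sqrt\tau$, contrary to assumption.

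So $V$ is invertible. Being triangular in the common order, it has nonzero diagonal entries. Let $M_\infty$ have law $V^{-1}\nu$ and matrix $I-\mathrm{diag}(V)^{-1}V$. □

*Proof of Theorem 4.2.* Fix $n$. Let $F^1_{ij}\subset\mathbb R^{nd}$ be the closure of the set of samples that $\tau_n(\alpha)$-fit some linear causal model *without* the edge $i\to j$. Define $F^2_{ij}\supseteq F^1_{ij}$ in the same way with $\tau_n(\alpha/n)$. Let $Z$ be the set of samples in which some $d+1$ observations lie on one affine hyperplane. It is closed and Lebesgue-null. Put
$$g_{ij}(x)=\sum_{a=1}^2\min\{1/n,\mathrm{dist}(x,F^a_{ij})\},\qquad z(x)=\min\{1/n,\mathrm{dist}(x,Z)\},$$
where the distance to the empty set is infinite. Report $i\to j$ exactly when
$$g_{ij}(x)>g_{ji}(x)+\theta z(x).$$
These regions are open, and opposite edges have disjoint regions. For distinct $\theta$, the sets $\{g_{ij}-g_{ji}=\theta z\}$ meet only inside $Z$. We can therefore fix $\theta\in(0,1)$ so that all the boundaries are null.

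*Part 1.* On the event of Lemma 3.1(b), $g_{ij}(x)=0$ for every edge $i\to j$ absent from $G(M)$. No such edge is reported.

*Part 2.* Let $i\to j\in G(M)$. Along almost every infinite sample sequence, $\mu_x\Rightarrow P_M$. Suppose that, along such a sequence, $\mathrm{dist}(x,F^2_{ij})<1/n$ infinitely often. Then there are perturbed samples, with the same weak limit, that $\tau_n(\alpha/n)$-fit models lacking $i\to j$. No hyperplane has $P_M$-measure one, so Lemma 4.1 applies with $\tau=0$. It yields a model $M_\infty$ lacking $i\to j$.

By (S$_0$) and the Cramér–Wold theorem, $P_{M_\infty}=P_M$. Thus $(I-B(M_\infty))(I-B)^{-1}\mathbf e$ has independent coordinates. Theorem 1.1 and Lemma 1.1 give $B(M_\infty)=B$, a contradiction.

Hence, almost surely, $g_{ij}(x)=2/n$ for all large $n$. By Lemma 3.1(b), with probability at least $1-\alpha/n$ we have $x\in F^2_{ji}$, and so $g_{ji}(x)\le1/n$. When both hold, the edge is reported.

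*Part 3.* Put $\tau=\tau_n(\alpha)$. By the choice of $C$, we can make $m\tau$ smaller than any prescribed constant depending on $\eta$. Work on the event of Lemma 3.1(b). The largest atom of $e_1$ gives a hyperplane containing at least $n/(4m)\ge d+1$ observations, so $z(x)=0$. Absent edges have $g=0$ and are not reported. It remains to show that $x\notin F^1_{ij}$ whenever $i\to j\in G(M)$, for then $g_{ij}(x)>0=g_{ji}(x)$.

Suppose instead that $x^k\to x$, where each $x^k$ $\tau$-fits a model lacking $i\to j$. Every hyperplane satisfies
$$\sqrt{\mu_x(H)}\le\sqrt{1-\eta}+\sqrt\tau<1-2\sqrt\tau.$$
Lemma 4.1 gives a model $M_\infty$, lacking $i\to j$, for which $\mu_x$ satisfies (W$_\tau$) and (S$_\tau$). By (S$_\tau$) for the two models, its noise terms have $q\le(\sqrt{1-\eta}+2\sqrt\tau)^2\le1-\eta/2$. Theorem 2.1, with $\eta/2$ in place of $\eta$, gives $B(M_\infty)=B(M)$, a contradiction. □

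To remove the factor $\log m$, we count the forms that have a large atom. The next lemma follows the Fourier method of Halász [1977] and the counting approach to inverse Littlewood–Offord theory of Ferber et al. [2021].

**Lemma 4.2.** *Suppose that $q(e_l)\le1-\eta$ for all $l$, and let $\lambda\ge1$. The forms $v$ with $q(v)\ge\rho:=1/(\lambda\sqrt d)$ are covered by at most $(2\lambda)^{Cd}$ linear subspaces, each of dimension at most $C\lambda\sqrt d$.*

*Proof.* Write $v=\sum v_l\ell_l$, and let $D_l$ be the difference of two independent copies of $e_l$. We first show that for any set $T$ of $k\ge16/(\eta\rho)$ terms of $v$, there is $t\ne0$ with
$$\sum_{l\in T}\Pr(v_lD_l=t)\ge c\rho k^{3/2}.\tag{5}$$
Let $\Gamma$ be the restriction of $\frac12\sum_{l\in T}\mathrm{law}(v_lD_l)$ to $\mathbb R\setminus\{0\}$. Its mass $L$ is at least $\eta k/2$. If $\varphi_l$ is the characteristic function of $v_le_l$, then
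$$\prod_{l\in T}|\varphi_l|\le\exp\Big(-\tfrac12\sum_{l\in T}(1-|\varphi_l|^2)\Big).$$
The right side is the characteristic function of a sum $S$ of Poisson($L$) many independent variables with law $\nu=\Gamma/L$. Averaging over $[-R,R]$ and letting $R\to\infty$, the inversion formula for atoms gives $\rho\le\Pr(S=0)$.

The law $\nu$ is symmetric with no mass at zero, so $q(\nu)\le1/2$. Chebyshev's inequality for the Poisson count and Theorem 1.2 give
$$\rho\le4/L+Cq(\nu)/\sqrt L .$$
Since $4/L\le\rho/2$, we get $2Lq(\nu)\ge c\rho k^{3/2}$, which is (5).

Now start with $T$ equal to the set of all terms of $v$, and remove groups of terms until fewer than $16/(\eta\rho)$ remain. Say that a step is in *phase* $j\ge0$ if $d2^{-j-1}<|T|\le d2^{-j}$ at its start. In phase $j$, the sum in (5) is at least $2\theta_j|T|$, where $\theta_j=c2^{-j/2}/\lambda$. So at least $\theta_j|T|$ indices satisfy $\Pr(v_lD_l=t)\ge\theta_j$. Remove these as one group.

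Phase $j$ has at most $2/\theta_j$ groups. Within a group, $v_l=t/a_l$, where $a_l$ is one of at most $1/\theta_j$ nonzero atoms of $D_l$ of mass at least $\theta_j$.

Record the set of terms of $v$. For each phase, and each index present at its start, record either that it survives the phase or its group and its atom $a_l$. The number of possible records is at most
$$2^d\prod_{j\ge0}(1+2/\theta_j^2)^{d2^{-j}}\le(2\lambda)^{Cd}.$$
A record confines $v$ to a subspace with one parameter for each group and each leftover term. Its dimension is at most $\sum_{j\le\log_2d}2/\theta_j+16/(\eta\rho)\le C\lambda\sqrt d$. □

*Proof of Theorem 4.1.* The lower bound follows from (3) and (4), since $md\le4m^2$ when $d<8$. If $m>d$, then $md\log m\le Cm^2\log d$, and Theorem 4.2 gives the upper bound.

So assume that $m\le d$ and $n\ge C(md+m^2\log(d/\alpha))$. Take $\varepsilon$ from Theorem 2.1, let $\tau=\varepsilon/m$, and write $n=Amd$, where $A\ge C$. Fix $M\in\mathcal A(d,m,\eta)$. By Lemma 3.1(a), condition (W$_\tau$) fails with probability at most $\alpha/2$. We show the same for (H$_{\varepsilon,m}$).

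Fix $\lambda\in\Lambda$. The set $U_\lambda(M)$ is covered by $(2\lambda)^{Cd}$ subspaces of dimension at most $r$, where
$$r\le d,\qquad r\log d\le Cd\log(2\lambda).$$
For $\lambda=\lambda^*$, take the whole space. For smaller $\lambda$, combine Lemma 4.2 with the at most $2^d$ choices for the terms of $w$, which gives $r\le Cd^{3/4}$.

For each covering subspace, let $\pi$ be the linear map that evaluates a basis of it. For each nonempty set of at most $r$ observations, let $E$ be the preimage under $\pi$ of the affine hull of their images. Since $n\le Ad^2$, the number of these flats is at most
$$(2\lambda)^{Cd}(n+1)^r\le(2A)^d(2\lambda)^{Cd}.$$
If $u\in U_\lambda(M)$ and $\{u=t\}$ contains an observation, then one of these flats lies inside $\{u=t\}$ and contains all the observations in it. The bound in (H) increases with the probability, so it suffices to prove that bound for the flats.

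Condition on the observations defining $E$. Let $p=P_M(E)$ and $\delta=\frac\varepsilon2\max\{1/m,\lambda^{1/3}p\}$. By Bennett's inequality, more than $n(p+\delta)$ of the other observations fall in $E$ with probability at most
$$\exp\Big(-\frac{n\delta}2\log\big(1+\tfrac\delta p\big)\Big)\le\exp\Big(-\frac{\varepsilon Ad}4\log\big(1+\tfrac\varepsilon2\lambda^{1/3}\big)\Big)\le(2\lambda)^{-cAd}.$$
If $p=0$, the probability is zero. The defining observations add at most $d\le n\delta$ to the count, once $A\ge2/\varepsilon$. Hence, for large $A$, condition (H$_{\varepsilon,m}$) fails with probability at most
$$\sum_{\lambda\in\Lambda}(2A)^d(2\lambda)^{(C-cA)d}\le2\cdot2^{-cAd/2}.$$
This is at most $\alpha/2$, because $Ad=n/m$ is at least a large multiple of $\log(1/\alpha)$.

For each graph $G$, let $R_G$ be the set of samples satisfying (W$_\tau$) and (H$_{\varepsilon,m}$) for some model in $\mathcal A(d,m,\eta)$ with graph $G$. These sets are disjoint by Theorem 2.1, and the sample lies in $R_{G(M)}$ with probability at least $1-\alpha$.

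Only measurability remains. Parametrize models by their matrices and noise laws, with the weak topology on the latter. Condition (W) is Borel in $(x,M)$: by approximation with continuity sets, it can be checked on rational coefficients and endpoints. The quantities $q(v)$, $\mu_x(u=t)$ and $P_M(u=t)$ are jointly upper semicontinuous. So the failure of (H) is the projection of an $F_\sigma$ set along the $\sigma$-compact space of triples $(w,v,t)$, and is itself $F_\sigma$. Each $R_G$ is therefore analytic. Lusin's separation theorem places disjoint analytic sets inside disjoint Borel sets [Kechris, 1995, Theorem 14.7], and these define the required rule. □

We close with the example that suggested the question.

**Example 3:** Genin and Mayo-Wilson [2020, Example 2] take $X_1$ uniform on $\{1,\dots,20\}$, with $X_2=X_1+e_2$ and $X_3=X_2+e_3$ for fair coins $e_2,e_3$. This model lies in $\mathcal A(3,20,1/2)$. By Theorem 4.1, one sample size would suffice no matter how its coefficients were changed.

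Their suspicion about fifty observations is nevertheless justified. Consider the reversed chain with $X_3$ uniform on $\{2,\dots,21\}$, $X_2=X_3-e_3$ and $X_1=X_2-e_2$. Both laws are uniform on 80 points, and they have 78 points in common. At $n=50$, the sample laws overlap in mass $(39/40)^{50}>0.28$. Any rule that reports $2\to3$ with probability at most $0.05$ in the reversed chain therefore reports it with probability below $0.77$ in theirs. □

## 5 Conclusions and Future Research

In unconfounded linear models whose noise terms have largest atoms bounded away from zero and one, weak edges do not prevent uniform consistency. They raise the precision that is needed, while the worst-case sample size remains of order $md+m^2\log(d/\alpha)$. No weaker restriction on the masses of atoms gives uniform consistency.

Three questions remain open. Is the factor $\log m$ in Theorem 4.2 necessary for open regions that control error over all LiNGAMs? Can a polynomial-time algorithm approach these sample sizes? And which of the conclusions survive when some variables are unobserved?
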